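# Smoothing the preperiodogram once for all semiparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a nonstationary time series can be smoothed before a model is chosen, without loss of adaptivity. The process is assumed to be exponentially mixing with all moments, and its time-varying spectral density $f$ to have bounded variation in time. For a given integer $r\ge2$ we construct from the preperiodogram one nonnegative estimate $\hat f$ with the following property. For every $r$ times differentiable functional $\Phi$, the curve $\Phi(\hat f(u,\cdot))$ attains the rate $T^{-2m/(2m+1)}$ in squared $L_2$ loss. Here $m\in[1,r)$ is the Besov smoothness of $\Phi(f(u,\cdot))$, which may far exceed that of $f$. There is no logarithmic factor, and the bound holds simultaneously over all $\Phi$ with a common bound on their derivatives. It covers every regular, possibly misspecified Whittle fit in every smooth parametrization. The estimate is expensive to compute, but a polynomial-time variant loses only an arbitrarily small power of $T$. No estimator achieves the same for $m>r$, or for all degrees of smoothness in an $L_q$ loss with $q>2$.

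*MSC:* primary 62M15; secondary 62G05

*Keywords:* Adaptive estimation; Defensive forecasting; Locally stationary processes; Plug-in estimators; Preperiodogram

## 1. Introduction

A nonstationary series $X_1,\dots,X_T$ is often described by choosing a family of spectral densities $f_\theta$ and letting $\theta$ move with rescaled time $u=t/T$ (Dahlhaus, 1997). If $f(u)=f(u,\cdot)$ is the true time-varying spectral density, the target of the fit is $\theta_0(u)=\theta(f(u))$, where

$$\theta(h)\in\arg\min_{\theta\in\Theta}\mathcal L(\theta,h),\qquad \mathcal L(\theta,h)=\int_{-\pi}^{\pi}\Big\{\log f_\theta(\lambda)+\frac{h(\lambda)}{f_\theta(\lambda)}\Big\}\,d\lambda. \tag{1.1}$$

Dahlhaus and Neumann (2001) fit the model to the preperiodogram and then threshold the wavelet coefficients of each component of $\theta_0$. They deliberately postpone smoothing until the model has entered. Apart from a logarithmic factor and a truncation term, their bound for the $i$th component is $T^{-2m_i/(2m_i+1)}$, where $m_i$ is the smoothness of that component alone.

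The numbers $m_i$ depend on the coordinates. Consider an AR(2) process with poles $\varrho(u)e^{\pm i\omega(u)}$, where $\varrho$ is merely Lipschitz and $\omega$ is very smooth. Both autoregressive coefficients are then rough, and a theory in these coordinates promises only $T^{-2/3}$ for $\omega$. For another process the smooth quantity may be the variance, a partial autocorrelation, or a combination that nobody has thought of.

This suggests a question. *Is there one estimate $\hat f$ such that, for every smooth functional $\Phi$, the curve $\Phi(\hat f)$ adapts to the smoothness of $\Phi(f)$?* Smoothing separately for each $\Phi$ does not answer it, since the resulting curves need not come from a common spectrum. Any single $\hat f$ has an error of order $T^{-1/3}$ in the worst case. This error must be almost tangent to the level sets of every $\Phi$ that varies smoothly along the true curve, although we do not know which functionals these are.

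We show that such an estimate exists for $L_2$ loss, under the moment and mixing conditions of Dahlhaus and Neumann and with their Lipschitz condition relaxed to bounded variation. If $\Phi$ has $r$ derivatives and $\Phi(f)$ has smoothness $m\in[1,r)$, the rate is $T^{-2m/(2m+1)}$. The supremum over $\Phi$ stands inside the expectation, so the model and its parametrization may be chosen after looking at the data. We also show that the result cannot be extended to $m>r$, and that full adaptation fails in $L_q$ for every $q>2$, even for linear $\Phi$.

The closest result known to us is due to Matsuda (2022). In a multivariate Gaussian sequence model, he shows that the blockwise Efron–Morris estimator adapts over Sobolev ellipsoids for all linear combinations at once. He obtains sharp constants, which we do not. We know of no earlier result for nonlinear functionals or for spatially inhomogeneous classes, even in white noise. The plug-in property of Bickel and Ritov (2003) concerns efficient estimation of scalar functionals rather than curves of unknown smoothness. For time series, Neumann and von Sachs (1997) adapt to the smoothness of $f$ itself, while Moulines et al. (2005) and Giraud et al. (2015) study recursive methods under a common smoothness of the autoregressive coefficients.

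Our construction borrows from sequential prediction. Its principle is the defensive forecasting of Vovk et al. (2005); see also Gordon et al. (2008) and Farina and Perdomo (2026). The multiplicative update is that of Cesa-Bianchi et al. (2007), and experts attached to time intervals appear in Hazan and Seshadhri (2009). Sequential methods give adaptive estimates of a single curve in Baby and Wang (2019) and Liautaud et al. (2026). What we add is that each expert asserts a nonlinear *constraint* on the spectrum rather than a value for it. Along a curve of bounded variation, few constraints suffice to represent all smooth functionals, and the error of linearizing them is negligible.

Section 2 reduces the data to short block averages of the preperiodogram. Section 3 defines the functionals and the estimator. Sections 4 and 5 state the upper and lower bounds. Appendix A analyses the recursion, and Appendix B contains the remaining proofs.

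## 2. A model-free reduction of the data

### 2.1. Assumptions

Let $\mathbb H$ be the space of even real functions in $L_2[-\pi,\pi]$, and put

$$c_l(h)=\int_{-\pi}^\pi h(\lambda)\cos(l\lambda)\,d\lambda,\qquad \|h\|^2=\sum_{l\in\mathbb Z}c_l(h)^2 .$$

Orthonormal coordinates are $h^{(0)}=c_0(h)$ and $h^{(l)}=\sqrt2\,c_l(h)$ for $l\ge1$. Let $\mathbb H_d$ be the subspace of trigonometric polynomials of degree at most $d$. The symbol $\|\cdot\|_q$ always denotes the norm of $L_q[0,1]$. We write $X_t$ for $X_{t,T}$ and assume the following, uniformly in $T$.

**(A1)** $\mathbb EX_t=\mu(t/T)$, and $f(u)\in\mathbb H$ is nonnegative. The maps $\mu:[0,1]\to\mathbb R$ and $f:[0,1]\to\mathbb H$ have total variation at most $C_0$. For $l\ge0$, we have $|c_l(f(u))|\le C_0e^{-l/C_0}$ and

$$\sum_{t\le T-l}\big|\operatorname{cov}(X_t,X_{t+l})-c_l(f(t/T))\big|\le C_0(1+l).$$

**(A2)** $\mathbb E|X_t|^L\le C_L$ for every $L\ge1$, and the strong mixing coefficients satisfy $\alpha(s)\le C_0e^{-s/C_0}$.

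**Remark 1.** Conditions (A1)–(A3) of Dahlhaus and Neumann (2001) imply these. In their setting each summand above is $O((1+l)/T)$, and the decay of $c_l$ follows from mixing on letting $T\to\infty$. Bounded variation, as in Dahlhaus and Polonik (2009), also admits jumps.

### 2.2. Block averages of the preperiodogram

Fix an integer $r\ge2$ and $0<\delta\le1/(14r+7)$. Put

$$K=\lceil T^{1/(2r+1)}\rceil,\qquad N=\lceil T^\delta\rceil,\qquad d=\lceil\log^2T\rceil,\qquad n=\lfloor T/(3N)\rfloor .$$

Throughout, $T$ is sufficiently large and $\kappa>0$ is arbitrary. Constants $C$ may change from line to line. They depend only on $r,\delta,\kappa$, the constants in (A1) and (A2), and the bound $M$ of Definition 3.1 below. We write $\Lambda$ for any factor of the form $C(\log T)^C$.

Let $I_k=((k-1)/n,k/n]$. Among the integers $t$ with $t/T\in I_k$, let $B_k$ consist of those with ranks $N+1,\dots,2N$. We remove the mean by setting $Z_t=(X_t-X_{t+2d})/\sqrt2$, and define $\tilde Y_k\in\mathbb H_d$ by

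$$c_l(\tilde Y_k)=\frac1N\sum_{t\in B_k}Z_{\lfloor t+1/2-l/2\rfloor}Z_{\lfloor t+1/2+l/2\rfloor},\qquad 0\le l\le d. \tag{2.1}$$

This is the preperiodogram of $Z$, cut at lag $d$ and averaged over $B_k$. If $\|\tilde Y_k\|\le d$, obtain $Y_k$ by rounding its coordinates towards zero to multiples of $T^{-2}$. Otherwise put $Y_k=0$.

Let $s_k$ be the projection of $f(k/n)$ on $\mathbb H_d$, plus the constant $T^{-2}$. By the decay of $c_l$, it lies in the compact convex set

$$\mathcal K=\{h\in\mathbb H_d:\ h\ge0,\ \|h\|\le d\}.$$

**Lemma 2.1.** *Under (A1) and (A2) there are numbers $\epsilon_k\ge0$ with $\sum_k\epsilon_k\le\Lambda$ such that:*

(i) $\|\mathbb EY_k-s_k\|+\sup_{u\in I_k}\|f(u)-s_k\|\le\epsilon_k$;

(ii) *if $\epsilon_k\le1$, then $\operatorname{var}\langle v,Y_k\rangle\le C\|v\|^2/N$ for all $v\in\mathbb H_d$;*

(iii) *the law of $(Y_1,\dots,Y_n)$ is within total variation distance $CT^{-\kappa}$ of the product of its marginals.*

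## 3. Fitting all models at once

### 3.1. Smooth functionals of the spectrum

**Definition 3.1.** A map $\Phi:\mathbb H\to\mathbb R$ belongs to $\mathcal C^r(f,M)$ if, for every $u\in[0,1]$, there are $j$-linear forms $L_{u,j}$, $0\le j<r$, of norm at most $M$ such that

$$\Big|\Phi(h)-\sum_{j<r}L_{u,j}\big(h-f(u),\dots,h-f(u)\big)\Big|\le M\|h-f(u)\|^r,\qquad h\in\mathbb H. \tag{3.1}$$

We write $\Phi(f)$ for the curve $u\mapsto\Phi(f(u))$. By (3.1) it has bounded variation and is bounded by $M$. Model fits are examples under the following condition, in which the model need not be correct.

**(A3)** $\Theta\subset\mathbb R^p$ is compact. The function $f_\theta(\lambda)$ is continuous, positive and even in $\lambda$, with bounded $\theta$-derivatives up to order $r+2$. For some $c>0$ and all $u$, the point $\theta_0(u)$ has distance at least $c$ from the boundary of $\Theta$, and

$$\mathcal L(\theta,f(u))-\mathcal L(\theta_0(u),f(u))\ge c\,|\theta-\theta_0(u)|^2,\qquad\theta\in\Theta .$$

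**Lemma 3.1.** *Suppose that (A1) and (A3) hold and that $\Psi\in C^r(\mathbb R^p)$. Then $h\mapsto\Psi(\theta(h))$ belongs to $\mathcal C^r(f,M)$ for some $M$.*

### 3.2. A recursive minimum distance estimator

A *claim* is a sequence $U=(U_1,\dots,U_n)$ of continuously differentiable functions on $\mathbb H_d$ with

$$\|\nabla U_k(h)\|\le1/(4d)\qquad\text{for }\|h\|\le d. \tag{3.2}$$

It expresses the opinion that $U_k$ is small at the true spectrum of block $k$. Take a finite family of claims $U^e$ with weights $W_0^e>0$, $\sum_eW_0^e\le1$. For $k=1,\dots,n$ define

$$\hat f_k\in\arg\min_{h\in\mathcal K}\sum_eW_{k-1}^eU_k^e(h),\qquad W_k^e=W_{k-1}^e\big\{1+\langle\nabla U_k^e(\hat f_k),\hat f_k-Y_k\rangle\big\}, \tag{3.3}$$

breaking ties by a fixed rule. Put $\hat f(u)=\hat f_k$ on $I_k$. By (3.2), the factor in braces lies in $[1/2,3/2]$.

A claim gains weight when the data lie downhill from the estimate. The minimization keeps the expected total weight under control, so no claim can gain for long. Hence every correct claim must be nearly satisfied.

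We use two kinds of claims. Let $\Gamma=T^{-1}\mathbb Z\cap[-d,d]$.

*Bounds on coordinates.* For every integer interval $J\subset\{1,\dots,n\}$, lag $0\le l\le d$, sign $\varsigma$ and level $z\in\Gamma$, take

$$U_k(h)=\mathbf 1(k\in J)\,(\varsigma h^{(l)}-z)_+^2/(32d^2). \tag{3.4}$$

These claims share the weight $1/2$ equally.

*Polynomial constraints.* Let $\mathcal P$ be the set of sequences $(P_1,\dots,P_n)$ of polynomials of degree less than $r$ in $h^{(0)},\dots,h^{(d)}$, with coefficients in $\Gamma$, that change fewer than $K$ times. There are at most $(d+2)^r$ monomials, so

$$\log\#\mathcal P\le\Lambda K. \tag{3.5}$$

Let $\mathcal G\subset L_2[0,1]$ be a finite dictionary with code lengths $\ell(g)$ satisfying $\sum_ge^{-\ell(g)}\le1$, and put $g_k=n\int_{I_k}g$. Let $\tau=N^{-2}$, and let $H$ be Huber's function, with $H(0)=0$ and $H'(a)=\max(-\tau,\min(a,\tau))$. For $P\in\mathcal P$, $g\in\mathcal G$ and $\eta\in\{1,\dots,N\}$, take

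$$U_k(h)=\eta\,H(P_k(h)-g_k),\qquad W_0=e^{-\ell(g)}/(2N\#\mathcal P). \tag{3.6}$$

The gradient is at most $\Lambda/N$ for $\|h\|\le d$, so (3.2) holds.

The estimator uses neither a model nor any of the constants in (A1) and (A2).

## 4. Simultaneously adaptive estimation

**Theorem 4.1.** *Suppose that (A1) and (A2) hold, and let $M<\infty$. With probability at least $1-CT^{-\kappa}$, all $\Phi\in\mathcal C^r(f,M)$ satisfy*

$$\|\Phi(\hat f)-\Phi(f)\|_2\le\min_{g\in\mathcal G}\Big\{\|g-\Phi(f)\|_2^2+\frac{C\ell(g)}T\Big\}^{1/2}+\Lambda T^{-r/(2r+1)} .$$

The first term is the familiar bound for selecting from $\mathcal G$ when $\Phi(f)$ is observed directly in white noise. The second pays for not knowing $\Phi$.

To obtain rates, fix an orthonormal wavelet basis $\{\psi_{j,k}\}$ of $L_2[0,1]$ of regularity $r$ (Cohen et al., 1993). We count the scaling functions with the lowest level, so that level $j$ has $n_j\asymp2^j$ elements. Put

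$$\mathcal F(m,R)=\Big\{\sum\beta_{j,k}\psi_{j,k}:\ \sum_k|\beta_{j,k}|\le R\,2^{-j(m-1/2)}\text{ for all }j\Big\}.$$

For $1\le m<r$ this is a ball of the Besov space $B^m_{1,\infty}$. With suitable $R$ it contains any given ball of $B^m_{p,q}$, $1\le p,q\le\infty$.

Let $\mathcal G$ consist of the functions $T^{-1/2}\sum_{2^j\le T^2}\sum_kz_{j,k}\psi_{j,k}$ with integers $z_{j,k}$ such that $\nu_j=\sum_k|z_{j,k}|\le T$. Give them the code lengths

$$\ell(g)=\sum_{2^j\le T^2}\Big\{\log(T+1)+\log\binom{2n_j+\nu_j}{\nu_j}\Big\}. \tag{4.1}$$

The binomial coefficient bounds the number of integer vectors of length $n_j$ with $\ell_1$ norm $\nu_j$. Hence $\sum_ge^{-\ell(g)}\le1$.

**Corollary 4.1.** *Suppose that (A1) and (A2) hold, and use this dictionary. For all $1\le m<r$ and $M,R<\infty$,*

$$\mathbb E\sup\Big\{\|\Phi(\hat f)-\Phi(f)\|_2^2:\ \Phi\in\mathcal C^r(f,M),\ \Phi(f)\in\mathcal F(m,R)\Big\}=O\big(T^{-2m/(2m+1)}\big).$$

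*In particular, take any model satisfying (A3) and put $\hat\theta(u)=\theta(\hat f(u))$. For every $\Psi\in C^r(\mathbb R^p)$ with $\Psi(\theta_0)\in\mathcal F(m,R)$,*

$$\mathbb E\|\Psi(\hat\theta)-\Psi(\theta_0)\|_2^2=O\big(T^{-2m/(2m+1)}\big).$$

**Remark 2.** When $\Psi$ is a coordinate, this is the bound of Dahlhaus and Neumann (2001, Theorem 4.1) without the logarithm and the truncation term. It is obtained by fitting the model pointwise to $\hat f$, with no further smoothing. We require $r+2$ derivatives of $f_\theta$, where they require four. In the AR(2) example, the same fit also estimates $\omega$ at its own rate, provided the poles stay away from the real axis and the unit circle.

The family (3.6) is too large for computation. It can be replaced by one claim for each interval $J$, whose coefficients are learned from the data.

Let $\phi_J(k,h)$ be the vector of all monomials of degree at most $2r$ in $v=(k-\min J)/\#J$ and $h^{(0)},\dots,h^{(d)}$. Divide it by a constant of size $\Lambda$ so that $\partial_h\phi_J$ has operator norm at most $1/(4d)$ for $k\in J$ and $\|h\|\le d$. Take

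$$U^J_k(h)=\mathbf 1(k\in J)\,\langle w_k^J,\phi_J(k,h)\rangle .$$

These claims share the weight $1/2$ equally, and the claims (3.4) are kept. The vectors $w_k^J$ are produced by the online Newton step of Hazan et al. (2007) on the unit ball, applied to the losses

$$w\mapsto-\log\big\{1+\langle w,\partial_h\phi_J(k,\hat f_k)(\hat f_k-Y_k)\rangle\big\},\qquad k\in J. \tag{4.2}$$

Instead of minimizing in (3.3), run projected gradient descent on the ball $\|h\|\le d$ of $\mathbb H_d$ until

$$\sum_eW^e_{k-1}\langle\nabla U_k^e(\hat f_k),\hat f_k-h\rangle\le T^{-1}\sum_eW_{k-1}^e \tag{4.3}$$

for all $h$ in that ball. Call the resulting curve $\check f$. It need not be nonnegative.

**Theorem 4.2.** *Computing $\check f$ takes polynomially many arithmetic operations and minimizations of a convex quadratic over a ball of dimension at most $\Lambda$. Under (A1) and (A2), with probability at least $1-CT^{-\kappa}$,*

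$$\|\Phi(\check f)-\Phi(f)\|_2\le\|g-\Phi(f)\|_2+\Lambda T^{\delta/2}\sqrt{(S+K)/T}$$

*for all $\Phi\in\mathcal C^r(f,M)$, all $S\ge1$, and all piecewise polynomials $g$ of degree less than $r$ with $S$ pieces.*

For $1\le m<r$, a member of $\mathcal F(m,R)$ is approximated in $L_2$ to within $O(S^{-m})$ by such a $g$ (Birgé and Massart, 2000). Hence $\check f$ attains the rate of Corollary 4.1 up to the factor $\Lambda T^\delta$, where $\delta$ may be arbitrarily small.

## 5. Limits of simultaneous adaptation

The lower bounds need only the class $\mathcal M$ of moving averages

$$X_t=b_0(t/T)\varepsilon_t+b_1(t/T)\varepsilon_{t-1},\qquad b_0\pm b_1=(\gamma_0\pm2\gamma_1)^{1/2}.$$

Here the $\varepsilon_t$ are independent standard normal, and $\gamma_0:[0,1]\to[1,2]$ and $\gamma_1:[0,1]\to[-1/4,1/4]$ have Lipschitz constant at most one. These processes satisfy (A1) and (A2) uniformly, with $c_0(f)=\gamma_0$ and $c_1(f)=\gamma_1$.

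**Theorem 5.1.** *For each $r\ge2$ there are $M,c>0$ with the following property. For every estimator $\tilde f$ there are a process in $\mathcal M$ and a functional $\Phi\in\mathcal C^r(f,M)$ such that $\Phi(f)$ is one of the two curves $0$ and $1+u$, and*

$$\mathbb E\|\Phi(\tilde f)-\Phi(f)\|_2^2\ge c\,T^{-2r/(2r+1)} .$$

Thus the remainder in Theorem 4.1 is optimal up to logarithms, and no estimator satisfies Corollary 4.1 with $m>r$.

**Theorem 5.2.** *Let $2<q\le\infty$ and $0<b\le1/3$. Suppose that an estimator satisfies $\mathbb E\|c_0(\tilde f)-c_0(f)\|_q\le T^{-b}$ throughout $\mathcal M$. Then there are a process in $\mathcal M$ and a linear functional $\Phi=c_1-\zeta c_0$, $0\le\zeta\le1$, such that $\Phi(f)$ is constant and*

$$\mathbb E\|\Phi(\tilde f)-\Phi(f)\|_q\ge c\,T^{-\frac12+b\frac{q-2}{2q+2}} .$$

*Here $c>0$ depends only on $q$, and expressions in $q$ are read as limits when $q=\infty$.*

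Now let $b\uparrow1/3$. It follows that no estimator gives all these linear functionals the $L_q$ risk $T^{-m/(2m+1)+o(1)}$ on Hölder balls both for $m=1$ and for some $m>(2q+5)/(2q-4)$. In the supremum norm this excludes every $m>1$. By contrast, a single curve in Gaussian regression can be estimated adaptively in all $L_q$ losses at once (Schmidt-Hieber, 2013).

## Appendix A. Properties of the recursion

By Lemma 2.1(iii), proved in Appendix B, we may take the $Y_k$ independent at a cost of $CT^{-\kappa}$ in probability. We do so here and in the proofs of Theorems 4.1 and 4.2. Let $\mathbb E_k$ denote expectation given $Y_1,\dots,Y_{k-1}$, on which $U_k$ and $\hat f_k$ may depend.

This appendix applies to both estimators. It uses only the presence of the claims (3.4), the bound $\|\hat f_k\|\le d$, and (4.3) for $h\in\mathcal K$. For the estimator (3.3), the last property follows from the first-order condition for a minimum on a convex set.

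For a claim $U$ put

$$x_k=\langle\nabla U_k(\hat f_k),\hat f_k-Y_k\rangle,\qquad G(U)=\sum_{k=1}^n\big(\mathbb E_kx_k-2\mathbb E_kx_k^2\big).$$

**Lemma A.1.** (i) *Every claim, whether or not it is used in the recursion, satisfies $\mathbb E\big[e^{G(U)}\prod_k(1+x_k)^{-1}\big]\le1$.*

(ii) *There is an event $\Omega$ of probability at least $1-2T^{-\kappa}$ on which $\sum_eW_n^e\le e^\Lambda$ and*

$$G(U^e)\le2\log(1/W_0^e)+\Lambda\qquad\text{for all }e.$$

**Proof.** For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence $\mathbb E_k(1+x_k)^{-1}\le\exp(-\mathbb E_kx_k+2\mathbb E_kx_k^2)$, and (i) follows by iteration.

Put $V_k=\sum_eW_k^e$. By (4.3) with $h=s_k$, (3.2) and Lemma 2.1(i),

$$\mathbb E_kV_k\le V_{k-1}(1+T^{-1}+\epsilon_k).$$

Thus $\mathbb EV_n\le e^\Lambda$. Let $R^e=e^{G(U^e)}W_0^e/W_n^e$. By (i) and Markov's inequality, with probability at least $1-2T^{-\kappa}$ we have both $V_n\le T^\kappa e^\Lambda$ and $\sum_eW_0^eR^e\le T^\kappa$. On this event,

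$$(W_0^e)^2e^{G(U^e)}=W_n^e\cdot W_0^eR^e\le T^{2\kappa}e^\Lambda .\qquad\square$$

The next lemma makes the nonlinearity of $\Phi$ harmless. Put $\Delta_k=\hat f_k-s_k$.

**Lemma A.2.** *On $\Omega$,*

$$\#\{k:\|\Delta_k\|>y\}\le\Lambda y^{-3}\quad\text{for all }y>0,\qquad\text{and}\qquad\sum_k\|\Delta_k\|^4\le\Lambda .$$

**Proof.** Take a claim (3.4) with $\varsigma s_k^{(l)}\le z$ on $J$. Put $a_k=(\varsigma\hat f_k^{(l)}-z)_+\le2d$ and $\eta_0=1/(16d^2)$. For $k\in J$ we have $x_k=\eta_0a_k\varsigma(\hat f_k^{(l)}-Y_k^{(l)})$. Therefore

$$\mathbb E_kx_k\ge\eta_0a_k(a_k-\epsilon_k),\qquad2x_k^2\le\eta_0a_k^2/2 .$$

Lemma A.1(ii) and $\sum\epsilon_k\le\Lambda$ give $\sum_{k\in J}a_k^2\le\Lambda$.

Let $1/T\le y\le2d$. By bounded variation, $\{1,\dots,n\}$ splits into at most $1+C_0/y\le\Lambda/y$ intervals on which $s_k^{(l)}$ oscillates by at most $y$. On each of them choose the smallest $z\in\Gamma$ with $z\ge\max_J\varsigma s_k^{(l)}$. Then $\varsigma\Delta_k^{(l)}>3y$ implies $a_k>y$, so

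$$\#\{k:|\Delta_k^{(l)}|>3y\}\le\Lambda y^{-3}.$$

This bound is trivial for $y<1/T$ and for $y>2d$. If $\|\Delta_k\|>y$, some coordinate exceeds $y/\sqrt{d+1}$ in absolute value, which proves the first assertion. Integrating it against $4y^3\,dy$ over $(0,2d]$ proves the second. $\square$

For a sequence $a$ write $|a|_n^2=n^{-1}\sum_ka_k^2$.

**Lemma A.3.** *Let $\Phi\in\mathcal C^r(f,M)$ and $\varphi_k=n\int_{I_k}\Phi(f)$. There is a nonrandom $P\in\mathcal P$ such that $\|\nabla P_k(h)\|\le C$ for $\|h-s_k\|\le1$, and such that the following holds on $\Omega$. For any real numbers $g_k$, the quantities*

$$a_k=P_k(\hat f_k)-g_k,\qquad D_k=\langle\nabla P_k(\hat f_k),\hat f_k-\mathbb EY_k\rangle$$

*satisfy*

$$\|\Phi(\hat f)-\Phi(f)\|_2\le|D|_n+\Lambda\sqrt{K/T},\qquad|D-a|_n\le|g-\varphi|_n+\Lambda\sqrt{K/T}.$$

**Proof.** Split $\{1,\dots,n\}$ into at most $K$ intervals on which $f(k/n)$ oscillates by at most $C_0/K$. On each interval choose one of its points $k'$ and take the Taylor polynomial in (3.1) at $u=k'/n$. Restrict it to $\mathbb H_d$ and round its coefficients to $\Gamma$. This is possible because $\|f(u)\|\le C$, so that the coefficients are bounded by $C\le d$. This defines $P$.

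On $\|h\|\le d$, rounding changes values and gradients by at most $\Lambda/T$. The unrounded polynomial has gradient at most $C$ when $\|h-s_k\|\le1$, by the bounds on the $L_{u,j}$. This proves the gradient bound. Also, the first two derivatives of $P_k$ are at most $\Lambda$ on $\|h\|\le d$.

The centre of the expansion is within $\epsilon_k+C_0/K$ of $s_k$. Using (3.1), $r\ge2$, $\|\Delta_k\|\le2d$ and $\epsilon_k\le\Lambda$, we obtain for $u\in I_k$

$$|P_k(\hat f_k)-\Phi(\hat f_k)|+|P_k(s_k)-\Phi(f(u))|\le\rho_k,\qquad\rho_k=\Lambda\big(\|\Delta_k\|^2+\epsilon_k+K^{-r}\big).$$

A Taylor expansion of $P_k$ at $\hat f_k$ gives $|D_k-P_k(\hat f_k)+P_k(s_k)|\le\rho_k$. Consequently, for $u\in I_k$,

$$|\Phi(\hat f_k)-\Phi(f(u))|\le|D_k|+2\rho_k,\qquad|D_k-a_k|\le|g_k-\varphi_k|+2\rho_k .$$

By Lemma A.2, $|\rho|_n^2\le\Lambda(n^{-1}+K^{-2r})\le\Lambda K/T$. $\square$

## Appendix B. Proofs of the main statements

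**Proof of Lemma 2.1.** We use the following standard consequences of (A2); see Doukhan (1994, Sections 1.2 and 1.4). Covariances decay exponentially. The covariance inequality, applied at the largest gap, gives

$$\sup_{t_1}\sum_{t_2,t_3,t_4}|\operatorname{cum}(X_{t_1},\dots,X_{t_4})|\le C.$$

Finally, a sum of $N$ centred, exponentially mixing variables with uniformly bounded moments of all orders has $L$th moment $O(N^{L/2})$.

(i) Put $m_t=\mathbb EZ_t$, so that $\sum_t|m_t|\le2dC_0$. For $0\le l\le d$,

$$\mathbb EZ_tZ_{t+l}=\tfrac12\operatorname{cov}(X_t,X_{t+l})+\tfrac12\operatorname{cov}(X_{t+2d},X_{t+2d+l})+m_tm_{t+l}+O(e^{-d/C}),$$

because the two cross terms have lag at least $d$. By (A1),

$$\sum_t|\mathbb EZ_tZ_{t+l}-c_l(f(t/T))|\le Cd.$$

The oscillations of $f$ on the intervals $I_k$ sum to at most $C_0$. Hence $\sum_k\|\mathbb E\tilde Y_k-s_k\|\le\Lambda$.

Split the sum (2.1) into residue classes modulo $5d$. Each class is exponentially mixing with uniform constants, so all moments of $\sqrt N\,\|\tilde Y_k-\mathbb E\tilde Y_k\|/d^2$ are bounded. Also $\|\mathbb E\tilde Y_k\|\le C\sqrt d$. Thus $P(\|\tilde Y_k\|>d)$ decays faster than every power of $T$, and

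$$\mathbb E\|Y_k-\tilde Y_k\|^2\le T^{-2}. \tag{B.1}$$

Define $\epsilon_k$ as the left side of (i) plus $\sum|m_t|$, summed over the indices occurring in $\tilde Y_k$. Then $\sum\epsilon_k\le\Lambda$.

(ii) We have $\langle v,\tilde Y_k\rangle=Z'AZ$, where $A$ is symmetric with Frobenius norm $\|A\|_F^2\le C\|v\|^2/N$. The map $X\mapsto Z$ has operator norm at most $\sqrt2$. Summability of the covariances and fourth cumulants bounds the variance of $(Z-m)'A(Z-m)$ by $C\|A\|_F^2$. The linear term $2m'A(Z-m)$ has variance at most $C\|A\|_F^2\epsilon_k^2$. Now use (B.1).

(iii) Each $Y_k$ takes at most $(2dT^2+1)^{d+1}\le e^\Lambda$ values, and different blocks use observations at least $N$ apart. Summing over the values of $Y_k$, we see that making $Y_k$ independent of $(Y_1,\dots,Y_{k-1})$ changes their joint law by at most $e^\Lambda\alpha(N)$ in total variation. Finally, $ne^\Lambda\alpha(N)\le CT^{-\kappa}$. $\square$

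**Proof of Lemma 3.1.** Since $\sup_\theta|\mathcal L(\theta,h)-\mathcal L(\theta,f(u))|=O(\|h-f(u)\|)$, every minimizer of $\mathcal L(\cdot,h)$ is within $O(\|h-f(u)\|^{1/2})$ of $\theta_0(u)$. The Hessian in $\theta$ is at least $2c$ at $(\theta_0(u),f(u))$ and is Lipschitz near that point, uniformly in $u$.

Hence, for some $\rho>0$ and all $\|h-f(u)\|<\rho$, the minimizers lie in an interior ball on which the Hessian is at least $c$. The minimizer is then unique, and the implicit function theorem gives it $r$ uniformly bounded derivatives in $h$. Taylor's theorem yields (3.1) for $\|h-f(u)\|<\rho$. For the other $h$, it holds after enlarging $M$, because $\Psi$ is bounded on $\Theta$. $\square$

**Proof of Theorem 4.1.** Work on $\Omega$, and fix $\Phi$ and $g\in\mathcal G$. Take $P$, $a_k$ and $D_k$ from Lemma A.3, and put $\bar a_k=H'(a_k)$.

Call $k$ *regular* if $\|\Delta_k\|+\epsilon_k\le\tau/d$. By Lemma A.2 and $\sum\epsilon_k\le\Lambda$, at most $\Lambda N^6$ indices are not regular. For regular $k$, the gradient bound and Lemma 2.1 give

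$$|D_k|\le C\tau/d\le\tau,\qquad\mathbb E_k\langle\nabla P_k(\hat f_k),\hat f_k-Y_k\rangle^2\le C_*/N$$

with a constant $C_*\ge1$. Consider the claim (3.6) with $\eta=\lfloor N/(4C_*)\rfloor$. For regular $k$,

$$\begin{aligned}\mathbb E_kx_k-2\mathbb E_kx_k^2&\ge\eta\big(\bar a_kD_k-\bar a_k^2/2\big)=\frac\eta2\big\{D_k^2-(D_k-\bar a_k)^2\big\}\\&\ge\frac\eta2\big\{D_k^2-(D_k-a_k)^2\big\}.\end{aligned}\tag{B.2}$$

The last step holds because $\bar a_k$ is the projection of $a_k$ on the interval $[-\tau,\tau]$, which contains $D_k$.

For the other indices, the left side of (B.2) is at least $-1$ and the last expression is at most $\Lambda N$. Summing over $k$ and using Lemma A.1(ii) and (3.5), we get

$$\frac{n\eta}2\big(|D|_n^2-|D-a|_n^2\big)\le2\ell(g)+\Lambda(K+N^7).$$

Since $n\eta\ge T/C$ and $N^7\le CK$,

$$|D|_n^2\le|D-a|_n^2+C\ell(g)/T+\Lambda K/T .$$

Jensen's inequality gives $|g-\varphi|_n\le\|g-\Phi(f)\|_2$. The assertion follows from Lemma A.3 and the triangle inequality. The event $\Omega$ depends on neither $\Phi$ nor $g$. $\square$

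**Proof of Corollary 4.1.** Here constants may also depend on $m$, $R$ and the basis. Let $\beta_{j,k}$ be the coefficients of $\Phi(f)$, and obtain $z_{j,k}$ by rounding $\sqrt T\beta_{j,k}$ towards zero. With $2^{j_*}=T^{1/(2m+1)}$,

$$\nu_j\le\sqrt T\sum_k|\beta_{j,k}|\le\bar\nu_j:=R\,2^{j_*}2^{-(j-j_*)(m-1/2)} .$$

In particular $\nu_j\le T$, and $\nu_j=0$ for $2^j>T^2$. The $z_{j,k}$ therefore define some $g\in\mathcal G$, and

$$\|g-\Phi(f)\|_2^2\le T^{-1}\sum_j\min(n_j,\bar\nu_j)\le C2^{j_*}/T .$$

We use $\log\binom{x+y}{x}\le x\log\{e(1+y/x)\}$, whose right side increases in both variables. Taking $x=2n_j$ for $j\le j_*$ and $x=\nu_j$ for $j>j_*$ gives

$$\ell(g)\le C\log^2T+C\sum_{j\le j_*}2^j(1+j_*-j)+C\sum_{j>j_*}\bar\nu_j(1+j-j_*)\le C2^{j_*}.$$

Apply Theorem 4.1 with $\kappa=2$. Its remainder is negligible because $m<r$. On the exceptional event all errors are at most $\Lambda$, by (3.1) and $\|\hat f_k\|\le d$. The second assertion follows from Lemma 3.1. $\square$

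**Proof of Theorem 4.2.** There are polynomially many claims. Their weighted average oscillates by at most $1/2$ on the ball, and its gradient has a Lipschitz constant $L\le\Lambda$. A projected gradient step $h\mapsto h^+$ of size $1/L$ lowers this average by at least $L\|h^+-h\|^2/2$. At $h^+$, the left side of (4.3), divided by the total weight, is at most $4dL\|h^+-h\|$. Hence (4.3) is reached within $\Lambda T^2$ steps. Each online Newton step requires one quadratic minimization over a ball of dimension at most $\Lambda$. This proves the first statement.

For $\alpha$-exp-concave losses with gradients bounded by $G_0$, on a convex set of diameter $D_0$ in $\mathbb R^p$, the online Newton step has regret $O((\alpha^{-1}+G_0D_0)\,p\log T)$ over at most $T$ rounds (Hazan et al., 2007, Theorem 2). The losses (4.2) have $\alpha=G_0=1$ and $D_0=2$.

On $\Omega$ every final weight is at most $e^\Lambda$. The regret bound therefore shows that every claim of the form $\mathbf 1(k\in J)\langle w,\phi_J(k,h)\rangle$, with a fixed $|w|\le1$, satisfies

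$$\prod_k(1+x_k)\le e^\Lambda. \tag{B.3}$$

Let $Q(v,h)$ be a polynomial of degree less than $r$ with coefficients in $\Gamma$. If $1/\eta$ is a sufficiently large power of $\log T$, then $U_k=\mathbf 1(k\in J)\,\eta Q^2/2$ has this form and satisfies $2x_k^2\le\eta Q(v,\hat f_k)^2/2$. There are at most $e^\Lambda$ pairs $(J,Q)$. By (B.3), Lemma A.1(i) and a union bound, all of them have $G(U)\le\Lambda$, outside a further event of probability $T^{-\kappa}$. As in (B.2), this gives

$$\sum_{k\in J}\big\{D_k^2-(D_k-a_k)^2\big\}\le\Lambda, \tag{B.4}$$

where $a_k=Q(v,\hat f_k)$ and $D_k=\langle\nabla_hQ(v,\hat f_k),\hat f_k-\mathbb EY_k\rangle$.

Given $\Phi$ and $g$, take $P$ from Lemma A.3. Split $\{1,\dots,n\}$ into at most $2S+K$ intervals $J$ on which $P_k$ is constant, making each block that contains a knot of $g$ an interval by itself. On $J$, let $p_J(v)$ be the least squares polynomial of degree less than $\min(r,\#J)$ for the values $\varphi_k$.

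The coefficients of $p_J$ are bounded by $C$. Indeed $|\varphi_k|\le M$, and the normalized Gram matrices of the monomials are nonsingular and converge to a Hilbert matrix as $\#J\to\infty$. Moreover,

$$\sum_{k\in J}(p_J(v)-\varphi_k)^2\le\sum_{k\in J}(g_k-\varphi_k)^2,\qquad g_k=n\int_{I_k}g.$$

For $\#J\le r$ the left side vanishes, and otherwise $g_k$ is itself a polynomial of degree less than $r$ on $J$.

Round the coefficients of $p_J$ to $\Gamma$, which changes its values by at most $r/T$. Apply (B.4) to $Q=P_k-p_J$ and sum over $J$ to obtain

$$|D|_n^2\le|D-a|_n^2+\Lambda(S+K)/n.$$

Lemma A.3, with the values $p_J(v)$ in place of $g_k$, completes the proof. $\square$

**Proof of Theorem 5.1.** In $\mathcal M$ we have $b_0\ge2^{-1/2}$ and $|b_1|=|\gamma_1|/b_0\le2^{-3/2}$. The covariance matrices thus have eigenvalues in a fixed compact subset of $(0,\infty)$. The Kullback–Leibler divergence is then at most a constant times their squared Frobenius distance. Since $b_0$ and $b_1$ are Lipschitz functions of $\gamma_1$, two processes with the same $\gamma_0$ satisfy

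$$\mathrm{KL}\le C\sum_t\{\gamma_1(t/T)-\tilde\gamma_1(t/T)\}^2. \tag{B.5}$$

Let $\chi\ne0$ be smooth and supported in $(0,1)$. For $\omega\in\{0,1\}^K$ put

$$F_\omega(x)=\beta K^{-r}\sum_{j=0}^{K-1}\omega_j\,\chi(K(x-1)-j).$$

For a small constant $\beta>0$, its derivatives of orders $0,\dots,r$ are bounded by $1/4$. Take $\gamma_0(u)=1+u$ and $\gamma_1(u)=F_\omega(1+u)$.

By (B.5), neighbouring $\omega$ have divergence at most $C\beta^2TK^{-2r-1}\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives an $\omega$ with

$$\mathbb E\|c_1(\tilde f)-\gamma_1\|_2^2\ge cK^{-2r}.$$

The functionals $c_0$ and $\Phi_\omega=c_1-F_\omega\circ c_0$ lie in $\mathcal C^r(f,M)$ for a fixed $M$, and their true curves are $1+u$ and $0$. Pointwise in $u$,

$$|c_1(\tilde f)-\gamma_1|\le|\Phi_\omega(\tilde f)|+|c_0(\tilde f)-\gamma_0| .$$

One of the two functionals therefore has risk at least $cK^{-2r}/4$. $\square$

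**Proof of Theorem 5.2.** Let $\chi(u)=(w-|u-1/2|)_+$, with $w$ chosen so that $\|\chi\|_q=8T^{-b}$. Then $w\asymp T^{-bq/(q+1)}$ and $w\ge T^{-1/3}$. Take

$$\gamma_0=1+\chi,\qquad\gamma_1=\zeta\chi,\qquad\zeta\in\{0,\zeta_1\},\quad\zeta_1=\beta(Tw^3)^{-1/2}.$$

For a small constant $\beta$ we have $\zeta_1\le1$. By (B.5) and Pinsker's inequality, the two laws $P_0$ and $P_{\zeta_1}$ are then within $1/4$ in total variation.

Under $P_\zeta$, the functional $c_1-\zeta c_0$ has the constant curve $-\zeta$, and its plug-in error is

$$e_\zeta=c_1(\tilde f)-\zeta\{c_0(\tilde f)-1\}.$$

By Markov's inequality, $\|c_0(\tilde f)-\gamma_0\|_q\le4T^{-b}$ with $P_0$-probability at least $3/4$. On that event,

$$\|e_0\|_q+\|e_{\zeta_1}\|_q\ge\zeta_1\|c_0(\tilde f)-1\|_q\ge4\zeta_1T^{-b}.$$

It follows that

$$P_0\big(\|e_0\|_q\ge2\zeta_1T^{-b}\big)+P_{\zeta_1}\big(\|e_{\zeta_1}\|_q\ge2\zeta_1T^{-b}\big)\ge\tfrac34-\tfrac14 .$$

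One of the two risks is therefore at least $\zeta_1T^{-b}/2$, which has the asserted order. $\square$
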